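\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{lemma}{{\sc Lemma}}[section]
\newtheorem{definition}{{\sc Definition}}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}

\title{\textbf{Exact local minimizers of nearby problems in polynomial time for multicomposite optimization and regularized ReLU RNN training}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multicomposite problems built from ReLUs and polynomial layers of bounded degree, with a nonnegative polynomial loss and positive Tikhonov terms on the parameters and the hidden states.
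We first give a deterministic algorithm that returns an $\epsilon$-perturbation of the problem together with an \emph{exact strict local minimizer} of the perturbed problem, whose value exceeds that of a given starting point by at most $\epsilon$.
The bit complexity is polynomial in the input length, $1/\epsilon$, the magnitudes of the data, the starting value and the reciprocal Tikhonov coefficients. No constraint qualification and no bound on the Lipschitz constant of the composition is used.
Next, for Elman recurrent neural networks (RNNs) with $N_h$ hidden units, we realize the perturbation by appending $N_h$ zero coordinates to the inputs and labels and moving these, and the center of the weight decay, by at most $\epsilon$.
For each fixed architecture, the output can be made the unique \emph{global} minimizer of the perturbed problem, still in time polynomial in the sequence length.
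Finally, unless $\mathrm{P}=\mathrm{NP}$, neither the appended inputs nor the shift of the center can be dropped, and the global result does not extend to variable input dimension.
The guarantees concern backward error: the algorithm chooses the perturbation, and closeness to a minimizer of the original problem is not claimed.
\end{abstract}

\section{Introduction}
Consider
\begin{equation}\label{P}\tag{P}
\begin{aligned}
\min_{\theta\in\R^n}~& f(\theta):=g(\theta,u^+,u^-)+\lambda\|\theta\|^2+\gamma\|u\|^2,\\
\text{where }~& u_\ell=\psi_\ell(\theta,u_1^+,u_1^-,\dots,u_{\ell-1}^+,u_{\ell-1}^-),\quad \ell=1,\dots,L.
\end{aligned}
\end{equation}
Here $u^\pm:=[\pm u]_+$ and $\lambda,\gamma>0$. The scalar functions $g,\psi_1,\dots,\psi_L$ are polynomials of degree at most a fixed constant, and $g(\theta,u^+,u^-)\geq0$ for all $\theta\in\R^n$ and $u\in\R^L$.
Least squares training of feedforward, convolutional and recurrent ReLU networks has this form. The function $f$ can have exponentially many pieces, and its Lipschitz constant on a bounded set can be exponential in $L$. We ask in what sense a local minimizer can be computed with work polynomial in $L$.

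A standard approach treats $u$ as a variable and penalizes the layer equations, either quadratically \cite{CW} or in the $\ell_1$-norm \cite{CHP,JWC25}.
Jin, Wang and Chen \cite{JWC26} show that their algorithm SRPA reaches an $\epsilon$-approximate second-order d(irectional)-stationary point of the $\ell_1$-penalty function in $\mathcal{O}(\epsilon^{-2})$ iterations.
Three gaps separate this result from our question.
An iterate with $k$ vanishing preactivations calls for $2^k$ convex subproblems.
The penalty threshold, which enters the iteration bound, is a product of Lipschitz constants over the layers.
Lastly, the second-order condition examines only straight lines in the enlarged space. For example, if $\lambda<1$ and $\beta>2$, then the origin is second-order d-stationary for $(u-1)^2+\lambda\|\theta\|^2+\beta|u-\theta_1\theta_2|$, although it is a strict saddle of $(\theta_1\theta_2-1)^2+\lambda\|\theta\|^2$.

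Other available results do not close these gaps.
Randomized difference-of-convex algorithms avoid the enumeration and reach d-stationarity in the limit \cite{FY,PRA}.
Goldstein stationarity can be attained at a cost polynomial in the Lipschitz constant of $f$ \cite{ZLJJS}, and a second-order version is available for smooth and weakly convex functions \cite{GS}.
Global training is polynomial in the sample size for shallow networks of fixed size \cite{ABMM}, whereas the general approximation scheme of \cite{BMP} again depends on the Lipschitz constant of the network.
On the negative side, even testing first-order stationarity of ReLU losses is hard \cite{TS,Ye}, and it is NP-hard to come within distance $c^n$ of a local minimizer of a quadratic over a polytope \cite{AZ}.

For ill-conditioned problems, numerical analysis asks for the exact solution of a nearby problem \cite{Higham}. We show that local minimization of \eqref{P} is tractable in this sense.
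The closest earlier results in method are the complexity bounds for approximate second-order KKT points under smooth equality constraints, which can be obtained without a constraint qualification from a nearly feasible start \cite{HLP}, and under sign constraints \cite{HLY}. They do not treat ReLU equations or produce exact minimizers.
The perturbations that we use for \eqref{P}, a linear tilt and a shift of the equations, are those of the nonconstructive genericity theory of Spingarn and Rockafellar \cite{SR}.

\subsection{Contribution}
First, we compute in polynomial time (Definition \ref{def:poly}) an exact strict local minimizer of an $\epsilon$-perturbation of \eqref{P}, with value at most $f(\theta^0)+\epsilon$ for any given $\theta^0$ (Theorem \ref{th:general}). The bound counts all bit operations and holds in the worst case. It involves neither an enumeration of activation patterns nor a product of layerwise constants.

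Second, we treat the Elman RNN with weight decay and a positive penalty on the hidden states.
\begin{itemize}
\item The \emph{quadratic} penalty, which is inexact in the usual sense, is exact in the backward sense for every penalty parameter. Each of its local minimizers gives a local minimizer of the unpenalized training problem with $N_h$ appended input coordinates, whose size tends to zero as the parameter grows (Lemma \ref{lem:exact}).
\item It suffices to perturb $N_h$ appended zero coordinates of the inputs and of the labels, together with the center of the weight decay. For a fixed architecture we also obtain the unique global minimizer of such a perturbed problem in polynomial time (Theorem \ref{th:rnn}).
\end{itemize}

Finally, we prove that the task becomes NP-hard if the center is fixed or if no input coordinates are appended, even when all the original data may be perturbed (Theorem \ref{th:hard}). Appending zero inputs leaves the minimizers unchanged, yet it turns an NP-hard backward problem into a polynomial one.

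To our knowledge, these are the first worst-case polynomial bounds for exact local minimizers of perturbed ReLU training problems of unbounded depth. The polynomials have high degree, and we make no claim of practical efficiency.

\subsection{Organization}
Section \ref{sec:cert} gives checkable conditions that lead to exact local minimality. Section \ref{sec:alg} presents an algorithm that attains them and applies it to \eqref{P}. RNN training is the subject of Section \ref{sec:rnn}, and the hardness results are proved in Section \ref{sec:hard}.

\subsection{Notation and preliminaries}
We write $[m]:=\{1,\dots,m\}$, $\e_i$ for a coordinate vector, $\one$ for the all-ones vector and $\B(z;r)$ for a closed ball. Vectors and matrices carry the Euclidean (Frobenius) norm $\|\cdot\|$. Derivatives are measured in the operator norm.
Put $D:=n+2L$ and
\[
\cC:=\{z=(\theta,u^+,u^-)\in\R^n\times\R^L_+\times\R^L_+\mid u_\ell^+u_\ell^-=0,\ \ell\in[L]\}\subseteq\R^D .
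\]
For $z\in\cC$ we set $u:=u^+-u^-$, so that $\|z\|^2=\|\theta\|^2+\|u\|^2$. The coordinates $u_\ell^+$ and $u_\ell^-$ are called \emph{partners}. Let
\[
I(z):=[n]\cup\{i>n\mid z_i>0\},\qquad J(z):=\{i>n\mid z_i\text{ and its partner are both zero}\}.
\]
The \emph{trajectory} of $\theta$ is the point of $\cC$ determined by the layer equations.

\begin{definition}[polynomial time]\label{def:poly}
An instance consists of rational coefficients (for RNNs, rational training data), rational $\lambda,\gamma>0$ and $\epsilon\in(0,1)$, and a rational starting point $\theta^0$ with its trajectory $z^0$.
Let $S$ be the largest of $1/\epsilon$, $\lambda^{\pm1}$, $\gamma^{\pm1}$, $f(\theta^0)$ and the absolute values of the coefficients or data.
A quantity is \emph{polynomially bounded} if it is at most a fixed polynomial in $S$ and the encoding length of the instance. An algorithm runs in \emph{polynomial time} if its number of bit operations is polynomially bounded.
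\end{definition}

For RNNs, $z^0$ can be computed from $\theta^0$ in polynomial time and need not be supplied. We use two standard facts of rational linear algebra \cite{GLS}. Gram--Schmidt orthogonalization without normalization takes polynomial time. Symmetric Gaussian elimination decides in polynomial time whether a symmetric matrix $Q$ is positive semidefinite, and otherwise returns a rational $d$ with $d^\top Qd<0$.

\section{Relationship between approximate stationarity and exact minimality}\label{sec:cert}
The second-order condition for minimizing a smooth function over $\cC$ is a copositivity condition on up to $2^L$ cones. If the positive coordinates stay away from zero, a small tilt replaces it by a condition on a single subspace.

\begin{lemma}\label{lem:cert}
Let $K,r>0$, $\nu:=4Kr$ and $\bar z\in\cC$. Let $\Psi$ be a $C^3$ function whose second and third derivatives are bounded by $K$ on $\B(\bar z;r)$. Suppose that
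\begin{itemize}
\item[(C1)] $\bar z_i\geq r$ for all $i\in I(\bar z)$ with $i>n$;
\item[(C2)] $\partial_i\Psi(\bar z)\geq-2\nu$ for all $i\in J(\bar z)$;
\item[(C3)] $d^\top\nabla^2\Psi(\bar z)d\geq-\nu\|d\|^2$ for all $d$ supported on $I(\bar z)$.
\end{itemize}
Define $p\in\R^D$ by
\begin{equation}\label{eq:p}
p_i:=\partial_i\Psi(\bar z)\ \text{ for } i\in I(\bar z),\qquad p_i:=-3\nu\ \text{ for } i\notin I(\bar z).
\end{equation}
Then every $z\in\cC$ with $\|z-\bar z\|<r$ satisfies
\begin{equation}\label{eq:cert}
\Psi(z)\geq\Psi(\bar z)+p^\top(z-\bar z)-\nu\|z-\bar z\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $d:=z-\bar z$. By (C1), the coordinates $i>n$ that are positive at $\bar z$ remain positive at $z$, so their partners remain zero. Hence $d=d_I+d_J$, where $d_I$ is supported on $I(\bar z)$ and $d_J\geq0$ is supported on $J(\bar z)$.
By (C2) and \eqref{eq:p}, we have $(\nabla\Psi(\bar z)-p)^\top d\geq\nu\|d_J\|$. With $Q:=\nabla^2\Psi(\bar z)$, (C3) gives
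\[
\tfrac12d^\top Qd=\tfrac12d_I^\top Qd_I+\tfrac12d_J^\top Q(d+d_I)\geq-\tfrac{\nu}{2}\|d\|^2-K\|d_J\|\|d\| .
\]
By Taylor's theorem,
\[
\Psi(z)-\Psi(\bar z)-p^\top d\geq(\nu-K\|d\|)\|d_J\|-\tfrac\nu2\|d\|^2-\tfrac K6\|d\|^3 .
\]
The right-hand side is at least $-\nu\|d\|^2$ because $K\|d\|\leq\nu/4$.
\end{proof}

We will apply Lemma \ref{lem:cert} after lowering the Tikhonov coefficients by some $\eta>\nu$. Restoring them turns the last term of \eqref{eq:cert} into quadratic growth, at the price of a further small tilt.

\section{Capped grid search}\label{sec:alg}
In this section $\Psi$ is a $C^3$ function that is nonnegative on $\cC$, and $z^0\in\cC$. We are given positive integers $B$, $K$ and $1/\tau$ such that
\begin{equation}\label{eq:BK}
\begin{gathered}
\{z\in\cC\mid\Psi(z)\leq\Psi(z^0)+1\}\subseteq\B(0;B),\\
\|\nabla^j\Psi(z)\|\leq K\quad\text{for } j=1,2,3\text{ and } z\in\B(0;B+1).
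\end{gathered}
\end{equation}
Set
\begin{equation}\label{eq:par}
\nu:=\frac{\tau}{8D},\qquad r:=\frac{\nu}{4K},\qquad\mu:=\frac{r^3}{64D},\qquad\cG:=\cC\cap\mu\mathbb{Z}^D .
\end{equation}
Note that $r/\mu$ is an integer. Let $[z]_\mu$ denote the result of rounding each coordinate of $z$ toward zero to a multiple of $\mu$. This operation maps $\cC$ into $\cG$ and does not increase the norm.

To enforce (C1), we use the merit function
\[
\Theta(z):=\Psi(z)+\sum_{i>n}\pi(z_i),\qquad\pi(t):=2K\bigl(r^2-[r-t]_+^2\bigr)\quad(t\geq0).
\]
The function $\pi$ is nondecreasing, has second derivative $-4K$ on $(0,r)$, is constant on $[r,\infty)$, and satisfies $0\leq\pi(t)\leq\nu t$. It is the minimax concave penalty of \cite{Zhang}. The observation that concave penalties exclude small nonzero coordinates comes from sparse optimization; see \cite{CXY}.

\begin{algorithm}[htbp]
\caption{Capped grid search}\label{alg}
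\begin{algorithmic}[1]
\REQUIRE $\Psi$, $z^0$ and the parameters \eqref{eq:par}. Set $z:=[z^0]_\mu$.
\LOOP
\IF{some $z'\in\cG$ of the form $z\pm\mu\e_i$ has $\Theta(z')\leq\Theta(z)-K\mu^2$}
\STATE Coordinate move: set $z:=z'$.
\ELSIF{(C3) fails at $z$}
\STATE Find $d$ supported on $I(z)$ with $r/2\leq\|d\|\leq r$, $\nabla\Psi(z)^\top d\leq0$ and $d^\top\nabla^2\Psi(z)d<-\nu\|d\|^2$.
\STATE Curvature move: set $z:=[z+d]_\mu$.
\ELSE
\STATE Terminate and output $\bar z:=z$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Finite termination}
\begin{lemma}\label{lem:step}
Let $z\in\cG$ satisfy $\Theta(z)\leq\Psi(z^0)+1$ and admit no coordinate move. Then (C1) and (C2) hold at $z$, and $|\partial_i\Psi(z)|\leq2K\mu$ for all $i\in I(z)$. If (C3) fails at $z$, the curvature move stays in $\cG$ and lowers $\Theta$ by at least $K\mu^2$.
\end{lemma}
\begin{proof}
Since $\Psi\leq\Theta$, we have $z\in\B(0;B)$, so all points below lie in $\B(0;B+1)$.
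Suppose that $0<z_i<r$ for some $i>n$. Then $\mu\leq z_i\leq r-\mu$, both points $z\pm\mu\e_i$ belong to $\cG$, and
\[
\Theta(z+\mu\e_i)+\Theta(z-\mu\e_i)-2\Theta(z)\leq K\mu^2-4K\mu^2 .
\]
One of them would be a coordinate move. This proves (C1).

For $i\in I(z)$, both points $z\pm\mu\e_i$ belong to $\cG$, and by (C1) neither increases the $\pi$-terms. Thus $\pm\mu\,\partial_i\Psi(z)+K\mu^2/2>-K\mu^2$, which gives $|\partial_i\Psi(z)|\leq2K\mu$.
For $i\in J(z)$, the point $z+\mu\e_i$ belongs to $\cG$, so $\mu\,\partial_i\Psi(z)+K\mu^2/2+\nu\mu>-K\mu^2$. As $2K\mu\leq\nu$, we obtain (C2).

In a curvature move, $z+d\in\cC$ by (C1), and
\[
\Psi(z+d)-\Psi(z)\leq-2Kr\|d\|^2+\tfrac K6\|d\|^3\leq-\tfrac{11}{24}Kr^3 .
\]
Rounding adds at most $K\sqrt D\mu\leq Kr^3/64$. The $\pi$-terms do not increase, since zero coordinates stay zero and the others had the maximal value of $\pi$. Hence $\Theta$ drops by at least $Kr^3/4\geq K\mu^2$.
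\end{proof}

\begin{theorem}\label{th:alg}
Assume \eqref{eq:BK}.
\begin{itemize}
\item[(a)] Algorithm \ref{alg} terminates after $\mathcal{O}\bigl((\Psi(z^0)+1)K^5D^8\tau^{-6}\bigr)$ moves. Its output $\bar z$ and the vector $p$ in \eqref{eq:p} satisfy $\Psi(\bar z)\leq\Psi(z^0)+\tau$, $\|p\|\leq\tau$ and
\begin{equation}\label{eq:main}
\Psi(z)\geq\Psi(\bar z)+p^\top(z-\bar z)-\tau\|z-\bar z\|^2
\end{equation}
for all $z\in\cC$ with $\|z-\bar z\|<r$.
\item[(b)] If $\bar z$ instead minimizes $\Theta$ over $\cG$, then the same bounds on $\Psi(\bar z)$ and $p$ hold, and \eqref{eq:main} holds for all $z\in\cC$.
\end{itemize}
\end{theorem}
\begin{proof}
(a). The initial merit value is at most $\Psi(z^0)+K\sqrt D\mu+2KDr^2\leq\Psi(z^0)+\tau$. By Lemma \ref{lem:step}, each move lowers the nonnegative function $\Theta$ by at least $K\mu^2$. So there are at most $(\Psi(z^0)+1)/(K\mu^2)$ moves, which is the stated bound. At termination (C1)--(C3) hold and $\|p\|\leq3\nu\sqrt D\leq\tau$. Lemma \ref{lem:cert} yields \eqref{eq:main}.

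(b). We have $\Theta(\bar z)\leq\Theta([z^0]_\mu)\leq\Psi(z^0)+\tau$, and no move can lower $\Theta$ from $\bar z$. By Lemmas \ref{lem:step} and \ref{lem:cert}, it remains only to consider $d:=z-\bar z$ with $\|d\|\geq r$. Every $z\in\cC$ satisfies
\[
\Theta(z)\geq\Theta(\bar z)-K\sqrt D\mu .
\]
This is clear if $\Psi(z)>\Psi(z^0)+1$, and otherwise follows by comparing $z\in\B(0;B)$ with $[z]_\mu$.
For $i>n$, we have $\pi(z_i)\leq\pi(\bar z_i)$ if $i\in I(\bar z)$, and $\pi(z_i)-\pi(\bar z_i)\leq\nu d_i\leq-p_id_i$ otherwise. Together with $|p_i|\leq2K\mu$ on $I(\bar z)$, this gives
\[
\Psi(z)-\Psi(\bar z)-p^\top d\geq-K\sqrt D\mu\,(1+2\|d\|)\geq-\frac{3K\sqrt D\mu}{r^2}\|d\|^2\geq-\tau\|d\|^2 .\qedhere
\]
\end{proof}

\subsection{Complexity bounds}
Suppose that $\Psi$ is a rational polynomial of bounded degree. All iterates lie in $\mu\mathbb{Z}^D\cap\B(0;B)$, so their encoding lengths do not grow. An iteration needs at most $2D+1$ values of $\Theta$, one symmetric elimination and one rational rescaling. Hence Algorithm \ref{alg} runs in polynomial time whenever $\Psi(z^0)$, $B$, $K$, $1/\tau$ and the encoding length of $\Psi$ are polynomially bounded.

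Write $F(z):=g(z)+\lambda\|\theta\|^2+\gamma\|u^+\|^2+\gamma\|u^-\|^2$ and $\psi:=(\psi_1,\dots,\psi_L)$. For $\xi\in\R^L$, let $z_\xi(\theta)\in\cC$ be the unique solution of the triangular system $u=\psi(z)+\xi$. It is continuous in $\theta$. For $q\in\R^D$, define
\[
f_{\xi,q}(\theta):=F(z_\xi(\theta))-q^\top z_\xi(\theta),\qquad\text{so that } f_{0,0}=f.
\]

\begin{theorem}\label{th:general}
Given an instance of \eqref{P}, one can compute in deterministic polynomial time rational $\xi$, $q$ and $\bar\theta$ such that
\[
\|\xi\|\leq\epsilon,\qquad\|q\|\leq\epsilon,\qquad f_{\xi,q}(\bar\theta)\leq f(\theta^0)+\epsilon,
\]
and $\bar\theta$ is a strict local minimizer of $f_{\xi,q}$. More precisely, there is $\sigma>0$, with $1/\sigma$ polynomially bounded, such that
\[
f_{\xi,q}(\theta)\geq f_{\xi,q}(\bar\theta)+\sigma\|z_\xi(\theta)-z_\xi(\bar\theta)\|^2\quad\text{whenever }\|z_\xi(\theta)-z_\xi(\bar\theta)\|<\sigma .
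\]
\end{theorem}
\begin{proof}
Let $\Delta:=f(\theta^0)+1$, and set
\[
B:=\Bigl\lceil\sqrt{2\Delta/\min\{\lambda,\gamma\}}\,\Bigr\rceil,\qquad\eta:=\frac{\min\{\lambda,\gamma,\epsilon\}}{8B^2},\qquad\tau:=\frac1{\lceil2/\eta\rceil},\qquad\rho:=\frac{\Delta}{\epsilon^2}.
\]
Define $\Psi(z):=F(z)-\eta\|z\|^2+\rho\|u-\psi(z)\|^2$. Then $\Psi(z^0)\leq f(\theta^0)$, and on $\cC$,
\begin{equation}\label{eq:coerc}
\Psi(z)\geq\tfrac12\min\{\lambda,\gamma\}\|z\|^2+\rho\|u-\psi(z)\|^2 .
\end{equation}
This gives the first line of \eqref{eq:BK}. The layers are not composed in $\Psi$, which is therefore a polynomial of bounded degree with polynomially bounded coefficients. So the second line of \eqref{eq:BK} holds with a computable, polynomially bounded $K$.

Let $\bar z=(\bar\theta,\bar u^+,\bar u^-)$ and $p$ be given by Theorem \ref{th:alg}(a), and put $\xi:=\bar u-\psi(\bar z)$ and $q:=p+2\eta\bar z$. Then $\bar z=z_\xi(\bar\theta)$. By \eqref{eq:coerc}, $\|\xi\|^2\leq\Delta/\rho=\epsilon^2$. Also $\|q\|\leq3\eta B\leq\epsilon$, and
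\[
f_{\xi,q}(\bar\theta)\leq\Psi(\bar z)+4\eta B^2\leq f(\theta^0)+\epsilon .
\]
The penalty term has the same value $\rho\|\xi\|^2$ at all points $z=z_\xi(\theta)$. For such a point with $\|z-\bar z\|<r$, add the identity $\eta\|z\|^2=\eta\|\bar z\|^2+2\eta\bar z^\top(z-\bar z)+\eta\|z-\bar z\|^2$ to \eqref{eq:main}. This gives
\[
f_{\xi,q}(\theta)\geq f_{\xi,q}(\bar\theta)+(\eta-\tau)\|z-\bar z\|^2 .
\]
Take $\sigma:=\min\{r,\eta/2\}$. Strict local minimality follows from the continuity of $z_\xi$.
\end{proof}

\section{RNN training}\label{sec:rnn}
Consider $N$ sequences of length $T$. Collect the inputs and labels in matrices $X\in\R^{N_x\times NT}$ and $Y\in\R^{N_y\times NT}$, with columns indexed by $(i,t)\in[N]\times[T]$. For a matrix $H$ with columns $h^i_t$, let $H_-$ have columns $h^i_{t-1}$, where $h_0^i:=0$. The Elman RNN with $N_h$ hidden units and parameters $\theta=(A,W,V,b,c)$ has the training objective
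\begin{equation}\label{eq:rnn}
\begin{gathered}
f(\theta;X,Y,\hat\theta):=\|AH+c\one^\top-Y\|^2+\gamma\|H\|^2+\lambda\|\theta-\hat\theta\|^2,\\
\text{where } H=[WH_-+VX+b\one^\top]_+ .
\end{gathered}
\end{equation}
The given problem is $f:=f(\cdot\,;X,Y,0)$. Up to normalization, the model in \cite{JWC26} with equal weight decay coefficients is the case $\gamma=0$. For that model we take $\gamma:=\epsilon/(1+\|H^0\|^2)$, where $H^0$ is the hidden state matrix of $\theta^0$. This term then counts as part of the perturbation, and the running time also depends polynomially on $\|H^0\|$.

For $X',Y'\in\R^{N_h\times NT}$, we append $X'$ below $X$ and $Y'$ below $Y$. The network acquires $N_h$ further columns $V'$ of $V$ and $N_h$ further rows $A',c'$ of $A,c$. All of $\vartheta:=(\theta,V',A',c')$ is trainable and subject to weight decay. The \emph{padded objective} is
\begin{equation}\label{eq:pad}
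\tilde f(\vartheta):=f\Bigl(\vartheta;\begin{pmatrix}X\\X'\end{pmatrix},\begin{pmatrix}Y\\Y'\end{pmatrix},\hat\vartheta\Bigr).
\end{equation}
When $X'$, $Y'$ and $\hat\vartheta$ vanish, $\tilde f(\vartheta)=f(\theta)+\|A'H+c'\one^\top\|^2+\lambda\|(V',A',c')\|^2$. Its local (global) minimizers are then exactly the points $(\theta,0,0,0)$ with $\theta$ a local (global) minimizer of $f$.

\subsection{Backward exactness of the quadratic penalty}
Write the points of $\cC$ as $z=(\theta,H,G)$, where $H$ and $G$ are the positive and negative parts of the preactivations. Define
\begin{align*}
\Xi(z)&:=H-G-WH_--VX-b\one^\top,\\
Q_\rho(z)&:=\|AH+c\one^\top-Y\|^2+\gamma\|H\|^2+\lambda\|\theta\|^2+\rho\|\Xi(z)\|^2 .
\end{align*}
By induction on $t$, a point $z\in\cC$ carries the hidden states of the padded network with parameters $(\theta,V')$ if and only if
\begin{equation}\label{eq:traj}
\Xi(z)=V'X' .
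\end{equation}
Absorbing slack variables into one new feature per sample is a classical device for linear classifiers \cite{FS}. Here $N_h$ features suffice, whatever $N$ and $T$ are.

\begin{lemma}\label{lem:exact}
Let $\rho>0$, and let $\bar z=(\bar\theta,\bar H,\bar G)$ be a local (global) minimizer of $Q_\rho$ on $\cC$. Then there are $X'$ with $\|X'\|^2\leq\lambda N_h/\rho$ and $\bar V'$ such that $(\bar\theta,\bar V',0,0)$ is a local (global) minimizer of \eqref{eq:pad} with $Y'=0$ and $\hat\vartheta=0$.
\end{lemma}
\begin{proof}
Let the nonzero rows of $X'$ be an orthogonal basis of the row space of $\Xi(\bar z)$, each of squared norm $\lambda/\rho$. There is a matrix $\bar V'$ with $\bar V'X'=\Xi(\bar z)$ whose columns vanish where the rows of $X'$ do. For every $V'$ we have $\lambda\|V'\|^2\geq\rho\|V'X'\|^2$, with equality at $\bar V'$. Hence $\tilde f(\vartheta)\geq Q_\rho(z)$ for the point $z$ determined by \eqref{eq:traj}, with equality at $(\bar\theta,\bar V',0,0)$, where $z=\bar z$. The claim follows because $z$ depends continuously on $\vartheta$.
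\end{proof}

\subsection{Local and global minimizers}
Algorithm \ref{alg} provides only the tilted inequality \eqref{eq:main}. The next proof absorbs the tilt on the hidden states into $Y'$ and the tilt on the parameters into $\hat\vartheta$.

\begin{theorem}\label{th:rnn}
Given an instance of \eqref{eq:rnn} with $\lambda,\gamma>0$, one can compute in deterministic polynomial time rational $X'$, $Y'$, $\hat\vartheta$ and $\bar\vartheta$ with the following properties.
\begin{itemize}
\item[(a)] $\|X'\|,\|Y'\|,\|\hat\vartheta\|\leq\epsilon$ and $\tilde f(\bar\vartheta)\leq f(\theta^0)+\epsilon$.
\item[(b)] $\bar\vartheta$ is a strict local minimizer of $\tilde f$. More precisely, let $H,\bar H$ be the hidden states at $\vartheta,\bar\vartheta$, and put $\delta(\vartheta):=\|(\vartheta-\bar\vartheta,H-\bar H)\|$. There is $\sigma>0$, with $1/\sigma$ polynomially bounded, such that $\tilde f(\vartheta)\geq\tilde f(\bar\vartheta)+\sigma\delta(\vartheta)^2$ whenever $\delta(\vartheta)<\sigma$.
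\end{itemize}
If $N_x$, $N_h$ and $N_y$ are fixed, while $N$ and $T$ are arbitrary, one can also ensure in polynomial time that
\begin{itemize}
\item[(c)] $\bar\vartheta$ is the unique global minimizer of $\tilde f$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\Delta:=f(\theta^0)+1$ and $\rho:=\lambda N_h/\epsilon^2$. We use three reciprocals of integers, $\tau\leq\eta\leq s^2$ with $s\leq1$, such that $\eta\leq\min\{\lambda,\gamma\}/4$. They are fixed in the order $s,\eta,\tau$. The letter $C$ denotes computable, polynomially bounded quantities that do not depend on $s,\eta,\tau$.

\emph{Step 1: the search.} Put $\Psi(z):=Q_\rho(z)-\eta\|\theta\|^2-\eta\|H\|^2\geq0$, so that $\Psi(z^0)\leq f(\theta^0)$. On the set $\{\Psi\leq\Delta\}$, the norms of $\theta$, $H$ and $\Xi(z)$ are at most $C$, and hence so is that of $G$. Since $\Psi$ has degree four, \eqref{eq:BK} holds with $B,K\leq C$. Let $\bar z=(\bar\theta,\bar H,\bar G)$ and $p$ be given by Theorem \ref{th:alg}(a).

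\emph{Step 2: the inputs.} Compute a rational orthogonal basis of the row space of $\Xi(\bar z)$. Rescale each basis vector $x'_k$ by a rational number so that
\[
\eta_k:=\lambda-\rho\|x_k'\|^2\in[\eta,2\eta].
\]
These are the nonzero rows of $X'$, so $\|X'\|\leq\epsilon$. For the zero rows put $\eta_k:=\lambda$. Let $\bar V'$ solve $\bar V'X'=\Xi(\bar z)$, with zero columns for the zero rows. Then $\|\bar V'\|^2\leq2\rho\|\Xi(\bar z)\|^2/\lambda\leq2\Delta/\lambda$.

Given $(\theta,V')$, let $z=(\theta,H,G)$ be determined by \eqref{eq:traj}, and put $\zeta:=(\theta,V',H)$ and $\bar\zeta:=(\bar\theta,\bar V',\bar H)$. Denote the columns of $V'$ by $V'_k$. By orthogonality,
\begin{equation}\label{eq:E}
\begin{aligned}
E(\zeta)&:=\|AH+c\one^\top-Y\|^2+\gamma\|H\|^2+\lambda\|\theta\|^2+\lambda\|V'\|^2\\
&\phantom{:}=\Psi(z)+\eta\|\theta\|^2+\eta\|H\|^2+\textstyle\sum_k\eta_k\|V_k'\|^2 .
\end{aligned}
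\end{equation}
Solving \eqref{eq:traj} for $G$ gives
\[
G-\bar G=\mathcal{L}(\zeta-\bar\zeta)-(W-\bar W)(H-\bar H)_-
\]
for an explicit linear map $\mathcal{L}$ of norm at most $C$. Call $\vartheta$ \emph{admissible} if $\|W-\bar W\|\leq2\sqrt{\Delta/\lambda}$ and \eqref{eq:main} holds at the corresponding $z$. For admissible $\vartheta$ we obtain
\[
\|z-\bar z\|\leq C\|\zeta-\bar\zeta\|,\qquad p^\top(z-\bar z)\geq\langle p',\zeta-\bar\zeta\rangle-\tau\|\zeta-\bar\zeta\|^2,
\]
where $p'$ is a fixed rational vector with $\|p'\|\leq C\tau$. These two estimates use only the bound on $\|W-\bar W\|$. Insert them into \eqref{eq:main}, and expand the last three terms of \eqref{eq:E} about $\bar\zeta$. If $\tau\leq\eta/C$, this yields
\begin{equation}\label{eq:Eg}
E(\zeta)\geq E(\bar\zeta)+\langle q,\zeta-\bar\zeta\rangle+\tfrac\eta2\|\zeta-\bar\zeta\|^2
\end{equation}
for all admissible $\vartheta$, where $q=(q_\theta,q_{V'},q_H):=p'+2(\eta\bar\theta,(\eta_k\bar V_k')_k,\eta\bar H)$. We have $\|q\|\leq C\eta$, since $\eta_k\leq2\eta$ whenever $\bar V_k'\neq0$.

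\emph{Step 3: the labels.} Set
\[
\bar A':=sI,\qquad Z:=-\frac{q_H}{2s},\qquad Y':=s\bar H-Z,\qquad\bar\vartheta:=(\bar\theta,\bar V',\bar A',0).
\]
Then $Z$ is the residual of the new outputs at $\bar\vartheta$, and $\|Z\|\leq C\eta/s$. With $M:=A'-\bar A'$, convexity of the squared norm gives
\begin{equation}\label{eq:out}
\begin{aligned}
\|A'H+c'\one^\top-Y'\|^2\geq{}&\|Z\|^2-\langle q_H,H-\bar H\rangle+2\langle Z,M\bar H+c'\one^\top\rangle\\
&+2\langle Z,M(H-\bar H)\rangle .
\end{aligned}
\end{equation}
If $\eta\leq s^2/C$, the last term is at least
\[
-\tfrac\lambda2\|M\|^2-\tfrac2\lambda\|Z\|^2\|H-\bar H\|^2\geq-\tfrac\lambda2\|M\|^2-\tfrac\eta4\|H-\bar H\|^2 .
\]

\emph{Step 4: the center.} Let $\tilde f_0$ be the function \eqref{eq:pad} with center zero. It is the sum of $E(\zeta)$, the left-hand side of \eqref{eq:out}, and $\lambda\|(A',c')\|^2$. When we add \eqref{eq:Eg} and \eqref{eq:out}, the terms that are linear in $H-\bar H$ cancel. Thus
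\[
\tilde f_0(\vartheta)\geq\tilde f_0(\bar\vartheta)+\langle\tilde q,\vartheta-\bar\vartheta\rangle+\tfrac\eta4\delta(\vartheta)^2,\qquad\tilde q:=(q_\theta,\,q_{V'},\,2Z\bar H^\top+2\lambda sI,\,2Z\one).
\]
Put $\hat\vartheta:=\tilde q/(2\lambda)$. Then $\tilde f(\vartheta)=\tilde f_0(\vartheta)-\langle\tilde q,\vartheta\rangle+\lambda\|\hat\vartheta\|^2$, and so
\begin{equation}\label{eq:final}
\tilde f(\vartheta)\geq\tilde f(\bar\vartheta)+\tfrac\eta4\delta(\vartheta)^2\quad\text{for all admissible }\vartheta .
\end{equation}
Since $\tau\leq\eta\leq s^2$, we have $\|Y'\|,\|\hat\vartheta\|\leq Cs$ and $\tilde f(\bar\vartheta)\leq\Psi(\bar z)+Cs\leq f(\theta^0)+Cs$. Choosing $s\leq\epsilon/C$ proves (a). All the requirements on $s,\eta,\tau$ can be met with polynomially bounded reciprocals, so the construction takes polynomial time. Every $\vartheta$ with $\delta(\vartheta)<r/C$ is admissible, which proves (b).

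\emph{Step 5: fixed architectures.} We minimize $\Theta$ over $\cG$ exactly. By \eqref{eq:BK}, it suffices to search coordinates in $[-B,B]$. As $n$ is fixed, there are polynomially many grid values of $\theta$. For each of them, $\Theta$ is a constant plus a sum over the sequences. The contribution of one sequence is a sum of $T$ terms, each depending only on two consecutive preactivation vectors. Each of these vectors takes at most $(2B/\mu+1)^{N_h}$ values, so a shortest path computation minimizes the contribution in polynomial time.

Use the resulting $\bar z$ in Steps 2--4. By Theorem \ref{th:alg}(b), \eqref{eq:main} now holds on all of $\cC$. If $\tilde f(\vartheta)\leq\tilde f(\bar\vartheta)$, then both values are at most $\Delta$, so both points lie within $\sqrt{\Delta/\lambda}$ of $\hat\vartheta$. Hence $\vartheta$ is admissible, and \eqref{eq:final} gives $\vartheta=\bar\vartheta$.
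\end{proof}

\begin{remark}\label{rem:forward}
The effect of the perturbation depends on the conditioning of the computed network. Let $H^\circ$ be the hidden states of $\bar\theta$ on the original data. Since ReLU is $1$-Lipschitz,
\[
\|\bar H-H^\circ\|\leq\|\Xi(\bar z)\|\sum_{t=0}^{T-1}\|\bar W\|_2^t\leq\epsilon\sqrt{\frac{\Delta}{\lambda N_h}}\,\sum_{t=0}^{T-1}\|\bar W\|_2^t ,
\]
where $\|\cdot\|_2$ is the spectral norm. The sum is at most $T$ when $\|\bar W\|_2\leq1$. An unstable network may instead amplify $X'$, which depends on the labels, and then the two losses can differ greatly.

For a fixed instance and $\epsilon\downarrow0$, consider an accumulation point of the outputs at which no preactivation vanishes. Near this point the perturbed objectives converge in $C^2$ to the unperturbed one, so its gradient is zero and its Hessian is positive semidefinite. In particular, it is not a strict saddle.
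\end{remark}

\section{Hardness results}\label{sec:hard}
We reduce from the NP-complete problem Max-Cut \cite{GJS}. Given a simple graph $([k],\mathcal{E})$ and an integer $\kappa\in[k^2]$, it asks whether the maximum cut size $\mathrm{mc}$ is at least $\kappa$. Cut problems have been used before in hardness proofs for shallow ReLU networks \cite{FGS,WP}, and parts (b) and (c) of Theorem \ref{th:hard} follow that idea.

Part (a) needs kinks that no perturbation of the data can move. We obtain them from a hidden unit whose input weights and bias are zero, and which is driven only through the recurrent matrix.

\begin{lemma}\label{lem:base}
Let $f_0$ be the objective \eqref{eq:rnn} with $N_x=N_y=1$, $T=N_h=2$, $\lambda=2$, $\gamma=4/5$, $\hat\theta=0$ and the four sequences $(x_1,x_2)\in\{2,-1\}\times\{-1,-2\}$. The labels are $(y_1,y_2)=(0,26)$ if $x_1=2$, and $(0,-1)$ if $x_1=-1$. Then $\min f_0=114$. Up to exchanging the two units, the only global minimizer is
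\[
\theta^\circ:\qquad V=\tfrac{2}{\sqrt5}\e_1,\quad b=\tfrac1{\sqrt5}\e_1,\quad W=\sqrt5\,\e_2\e_1^\top,\quad A=5\e_2^\top,\quad c=0 .
\]
\end{lemma}
\begin{proof}
Split $f_0$ into two parts, each consisting of $\|\theta\|^2$ and the terms of the two sequences with a common $x_2$. In one part, let $h_t$ and $h_t'$ be the states for $x_1=2$ and $x_1=-1$, and put $d_t:=\|h_t-h'_t\|$. The states are nonnegative, so $\|h_t\|^2+\|h_t'\|^2\geq d_t^2$ and
\[
d_1^2\leq\textstyle\sum_j\max\{h_{1,j},h_{1,j}'\}^2\leq5\|(V,b)\|^2 .
\]
Also $d_2\leq\|W\|d_1$. The two squared residuals at $t=2$ sum to at least $\frac12[27-\|A\|d_2]_+^2$. Hence the part is at least
\begin{align*}
&\tfrac12[27-\|A\|d_2]_+^2+\|A\|^2+\tfrac45d_2^2+d_1^2+\|W\|^2+c^2\\
&\qquad\geq\frac{729}{d_2^2+2}+\tfrac45d_2^2+2d_2=57+\frac{(d_2-5)^2(4d_2^2+50d_2+123)}{5(d_2^2+2)} .
\end{align*}
Both parts equal $57$ at $\theta^\circ$.

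Conversely, equality forces $c=0$, $d_2=\|A\|=5$, $d_1=\|W\|=\sqrt5$ and $(V,b)=(2o,o)/\sqrt5$ for a unit vector $o\geq0$. Then $h_1=\sqrt5\,o$ and $h_1'=h_2'=0$, and
\[
h_2=\bigl[\sqrt5\,Wo+(2x_2+1)o/\sqrt5\,\bigr]_+
\]
has norm $5$. As $\|Wo\|\leq\sqrt5$ and $2x_2+1<0$, it follows that $W=(Wo)o^\top$, that $Wo\geq0$, and that $Wo$ and $o$ have disjoint supports. Up to the exchange, $o=\e_1$ and $h_2=5\e_2$. Equality also requires $Ah_2=25$, which gives $A=5\e_2^\top$.
\end{proof}

\begin{theorem}\label{th:hard}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm solves any of the following tasks with rational output. This remains true if $X$ and $Y$ may also be changed by $\epsilon$ in norm.
\begin{itemize}
\item[(a)] Find a perturbation and a local minimizer satisfying Theorem \ref{th:rnn}(a) without appending input coordinates, for $T=N_h=2$ and $N_y=1$.
\item[(b)] Find a perturbation and a local minimizer satisfying Theorem \ref{th:rnn}(a) with $\hat\vartheta=0$, for $T=N_h=N_y=1$.
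\item[(c)] Find a perturbation and a global minimizer satisfying Theorem \ref{th:rnn}(a), for $T=N_h=N_y=1$ and arbitrary $N_x$.
\end{itemize}
\end{theorem}
\begin{proof}
The letter $P$ denotes polynomials in $k$, and the constants in $\mathcal{O}(\cdot)$ are absolute. In every instance below, the number $S$ of Definition \ref{def:poly} is polynomial in $k$.

(a). For $v=(v_0,\dots,v_k)$, let
\[
\phi(v):=(2\kappa-1)|v_0|-2\sum_{ij\in\mathcal{E}}|v_i-v_j|+k\sum_{i=1}^k\bigl(|v_i|+|v_i-v_0|-|v_0|\bigr).
\]
If $\mathrm{mc}\geq\kappa$, then $\phi(v)\leq-1$ when $v_0=1$ and $(v_1,\dots,v_k)$ is the indicator vector of a maximum cut.
Suppose that $\mathrm{mc}<\kappa$, and let $\delta_i$ be the distance from $v_i$ to the segment between $0$ and $v_0$. The last sum in $\phi$ equals $2\sum_i\delta_i$. Projecting each $v_i$ onto the segment and using convexity gives $\sum_{ij\in\mathcal{E}}|v_i-v_j|\leq(\kappa-1)|v_0|+(k-1)\sum_i\delta_i$. Hence $\phi(v)\geq|v_0|+2\sum_i\delta_i\geq\|v\|_\infty$ for all $v$.

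Write $\phi(v)=\sum_l\omega_l[a_l^\top v]_+$ with at most $P$ terms, integers $|\omega_l|\leq P$ and integer vectors $\|a_l\|\leq\sqrt2$. The instance has inputs in $\R\times\R^{k+1}$ and depends on two large integers $\Lambda$ and $R$. It contains $R$ copies of the data of Lemma \ref{lem:base}, placed in the first input coordinate. For each $l$, it also contains the sequence
\[
x_1=(-1,a_l),\qquad x_2=(-1,0),\qquad y_1=-\Lambda\omega_l,\qquad y_2=0 .
\]
Set $\lambda:=2R$, $\gamma:=4/5$ and $\epsilon:=1/R$. Let $\theta^0$ be a fixed rational approximation of $\theta^\circ$, extended by zeros. Let $\tilde f$ and $\bar\vartheta$ be a solution of task (a).

We first locate $\bar\vartheta$. Divide the inequality $\tilde f(\bar\vartheta)\leq f(\theta^0)+\epsilon$ by $R$, and drop the nonnegative terms of the additional sequences and of any appended outputs. For $R\geq\Lambda^2P$, the weight decay gives $\|\bar\vartheta\|=\mathcal{O}(1)$. Let $\bar\vartheta_0$ consist of the parameters present in Lemma \ref{lem:base}, and let $\bar\vartheta_1$ consist of the others. Then
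\[
f_0(\bar\vartheta_0)+2\|\bar\vartheta_1\|^2\leq f_0(\theta^0)+\mathcal{O}(\Lambda^2P/R).
\]
Let $\alpha>0$ be a small absolute constant. Since $f_0$ is continuous and coercive, Lemma \ref{lem:base} implies that $\bar\vartheta$ lies within $\alpha$ of $(\theta^\circ,0)$ after a possible exchange of the units. This requires only that $\theta^0$ be close enough to $\theta^\circ$ and that $R/(\Lambda^2P)$ exceed a constant. We may also assume $\epsilon\leq\alpha$.

Freeze all parameters at $\bar\vartheta$ except the input weights and bias $w=(w',v)$ of unit 2. Here $w'=(V_{21},b_2)$, and $v$ multiplies the last $k+1$ input coordinates. Let $\|w\|\leq\alpha$. Unit 1 is strictly inactive except at $t=1$ in the sequences with $x_1=2$, so its states do not depend on $w$. In a given sequence, let $\beta_t$ be the bias of unit 2 plus its input weights applied to the perturbed input $x_t$. This is a linear function of $w$, and $h_{1,2}=[\beta_1]_+$. Moreover,
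\[
h_{2,2}=\begin{cases}W_{21}h_{1,1}+W_{22}[\beta_1]_++\beta_2=5+\mathcal{O}(\alpha),&\text{in the sequences with }x_1=2,\\
\bigl[W_{22}[\beta_1]_++\beta_2\bigr]_+,&\text{in all other sequences.}\end{cases}
\]
All hidden states are therefore affine along the segment from $0$ to $w$. It follows that $t\mapsto\tilde f(tw)$ is a convex quadratic on $[0,1]$. Let $\Sigma(w)$ be its slope at $t=0$.

Consider one copy of the data of Lemma \ref{lem:base}, and differentiate its squared terms at $w=0$ with respect to the hidden states. The derivative with respect to $h_{1,2}$ is $\mathcal{O}(\alpha)$. The derivative with respect to $h_{2,2}$ is $-2+\mathcal{O}(\alpha)$ if $x_1=2$, and $10+\mathcal{O}(\alpha)$ if $x_1=-1$. Since $W_{22}=\mathcal{O}(\alpha)$, the copy contributes $\Sigma_0(w')+\mathcal{O}(\alpha\|w'\|+\epsilon\|w\|)$ to $\Sigma(w)$, where
\[
\Sigma_0(w'):=\sum_{j=1}^2\bigl(10[b_2-jV_{21}]_+-2(b_2-jV_{21})\bigr)\geq2\sum_{j=1}^2|b_2-jV_{21}|\geq\tfrac12\|w'\| .
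\]
The weight decay contributes $\mathcal{O}(R\epsilon\|w\|)$. The $l$th additional sequence contributes $2\Lambda A_2\omega_l[\beta_1]_++\mathcal{O}(\|w\|)$, where $A_2=5+\mathcal{O}(\alpha)$ and $\beta_1=a_l^\top v+\mathcal{O}(\|w'\|+\epsilon\|w\|)$. Altogether,
\[
\Sigma(w)=R\,\Sigma_0(w')+2\Lambda A_2\,\phi(v)+\mathcal{O}\bigl((\alpha R+\Lambda P)\|w'\|+P\|w\|\bigr).
\]
Fix $\alpha$ small, then $\Lambda$ as a large multiple of $kP$, and then $R$ as a large multiple of $\Lambda^2P$.

If $\mathrm{mc}<\kappa$, then $\Sigma(w)>0$ for all $w\neq0$. So $\tilde f(tw)$ is strictly increasing in $t$, and the local minimizer has $\bar w=0$. If $\mathrm{mc}\geq\kappa$, then $\Sigma(0,v)<0$ for a small multiple $v$ of the vector given by a maximum cut, and so $\bar w\neq0$. Testing whether $\bar w=0$ decides Max-Cut.

(b). Orient the edges, and let $a_j\in\{0,\pm1\}^{\mathcal{E}}$ be the signed incidence vector of vertex $j$. Take the samples $(\pm a_j,1)$ for $j\in[k]$ and $2k$ copies of $(0,-1)$, so that $N=4k$ and the labels sum to zero. Write $w=(v,b)$ for the input weights and bias, and $h_i:=[v^\top x_i+b]_+$. Then $\sum_iy_ih_i=\sum_j[|v^\top a_j|-|b|]_+$, whose maximum over $\|w\|=1$ is
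\[
\max_{\chi\in\{\pm1\}^k}\Bigl\|\sum_j\chi_ja_j\Bigr\|=2\sqrt{\mathrm{mc}} .
\]
Choose a rational $\lambda$ with $2\sqrt{\kappa-1}+\frac1{3k}\leq\lambda\leq2\sqrt\kappa-\frac1{3k}$, and let $\theta^0:=0$.

From now on, let $x_i,y_i$ denote the padded and perturbed data, and let $w,A,c$ include the appended parameters. Put $c_0:=\sum_iy_i/(N+\lambda)$. If $1/\epsilon$ and $1/\gamma$ are sufficiently large polynomials in $k$, then
\[
\Gamma:=\max_{\|w\|=1}\Bigl\|\sum_i(y_i-c_0)h_i\Bigr\|\ \text{ satisfies }\ |\Gamma-2\sqrt{\mathrm{mc}}|\leq\frac1{10k},\qquad\text{and}\qquad\gamma\sum_ih_i^2\leq\frac{\|w\|^2}{10k}.
\]
For center zero and $c=c_0+e$, expanding the squares gives $\tilde f=f^*+\lambda W^2+Q_1+Q_2$. Here $f^*$ is the value at the point where $A,W,w,e$ vanish, and
\begin{align*}
Q_1&:=\lambda\|A\|^2+\lambda\|w\|^2+\gamma\textstyle\sum_ih_i^2-2A^\top\sum_i(y_i-c_0)h_i,\\
Q_2&:=\textstyle\sum_i\|Ah_i+e\|^2+\lambda\|e\|^2 .
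\end{align*}
Replacing $(A,w,e)$ by $(\sqrt tA,\sqrt tw,te)$ multiplies $Q_1$ by $t$ and $Q_2$ by $t^2$.

If $\mathrm{mc}<\kappa$, then $\Gamma<\lambda$, so $Q_1>0$ unless $(A,w)=0$. Taking $t$ slightly below $1$ shows that every local minimizer has $w=0$.
If $\mathrm{mc}\geq\kappa$, there are unit vectors $A,w$ with $Q_1\leq2\lambda+\frac1{10k}-2\Gamma\leq-\frac1{3k}$. A local minimizer with $w=0$ must also have $A,W,e$ equal to zero, and from that point the curve $(\sqrt tA,\sqrt tw,0)$ descends. So every local minimizer has $w\neq0$. Again, testing whether $w=0$ decides Max-Cut.

(c). Use the instance of (b). For center zero, the optimal value is $f^*$ if $\mathrm{mc}<\kappa$. If $\mathrm{mc}\geq\kappa$, it is at most $f^*-1/P$, since $Q_1\leq-\frac1{3k}$ and $Q_2\leq P$ at the unit vectors above. For centers of norm at most $1$, all global minimizers have norm at most $P$. Moving the center by $\epsilon$ therefore changes the optimal value by at most $P\epsilon$. If $1/\epsilon$ is a sufficiently large polynomial, comparing $\tilde f(\bar\vartheta)$ with $f^*$ decides Max-Cut.
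\end{proof}

\section{Conclusion}
For multicomposite problems with ReLU and bounded-degree polynomial layers, a nonnegative polynomial loss, and positive Tikhonov terms on parameters and states, an exact strict local minimizer of a nearby problem can be computed in polynomial time at any depth.
For Elman RNNs, the nearby problem is again a training problem. It has $N_h$ small appended coordinates in the inputs and labels and a slightly shifted weight decay, and for a fixed architecture it can be chosen together with its unique global minimizer.
Unless $\mathrm{P}=\mathrm{NP}$, some appended inputs and the shift are both necessary.
We do not know whether the appended labels or the term $\gamma\|H\|^2$ can be removed.

\end{document}
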